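# Two-sided accuracy of elicitable risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accuracy rewarding scoring function ranks two forecasts correctly when they err in the same direction (see Bellini and Bignozzi, 2015). We ask when it can also rank an overestimate against an underestimate, provided that one error is at least $K$ times the other. We consider law-invariant monetary risk measures on bounded positions, and scoring functions that are continuous in the forecast. We characterize the existence of a finite $K$ by a quasisymmetry condition on the shortfall loss function. In the convex case, the loss function must be either bi-Lipschitz or of exponential type. In the first alternative the best $K$ is the square root of the ratio of the extreme slopes, which gives $\sqrt{\alpha/(1-\alpha)}$ for the coherent expectile of level $\alpha$. Further, no weakly continuous monetary risk measure admits a finite $K$, and we identify the smallest $K$ compatible with each finite order of tail sensitivity.

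**Key-words:** Elicitability, accuracy rewarding, shortfall risk measures, expectiles, quasisymmetric functions, robustness.

**JEL classification** D81, C44, C13.

## 1 Introduction

A statistical functional $T$ is elicited by a scoring function $S$ if, for each distribution $F$, the expected score

$$g_F(x):=\int S(x,y)\,\mathrm dF(y)$$

has its only minimum at $T(F)$; see Osband (1985) and Gneiting (2011). The elicitable risk measures are by now well understood. Building on Weber (2006), Bellini and Bignozzi (2015) showed, under a mild condition on $S$, that the monetary ones are shortfall risk measures in the sense of Föllmer and Schied (2002). The coherent ones are the expectiles of Newey and Powell (1987) with level $\alpha\ge 1/2$; see also Ziegel (2016) and Delbaen et al. (2016).

In a backtest, however, all the competing forecasts are wrong, and one would like the one closer to $T(F)$ to win. With this motivation, Bellini and Bignozzi (2015) require the score to be *accuracy rewarding* in the sense of Lambert et al. (2008), meaning that $g_F$ increases as $x$ moves away from $T(F)$. This compares two forecasts on the same side of $T(F)$. It says nothing when one model overstates the risk and the other understates it.

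Some asymmetry between the two sides is natural for a risk measure. We ask whether it can be kept bounded, that is, whether there are a score and a constant $K\ge1$ such that, for all $F$,

$$K\,|x_1-T(F)|\le |x_2-T(F)|\quad\Rightarrow\quad g_F(x_1)\le g_F(x_2). \tag{1.1}$$

We denote by $\kappa(T)$ the infimum of such constants over all scores eliciting $T$. If $\kappa(T)=\infty$, then under every consistent score there are situations in which the winning forecast has an error arbitrarily many times larger than the losing one.

The closest earlier work is Fissler and Ziegel (2019), who introduced the case $K=1$ under the name of *metrical order-sensitivity* and studied it for specific functionals, such as ratios of expectations. For the mean, the question goes back to Savage (1971); for probability forecasts, see Friedman (1983) and Nau (1985). To our knowledge, neither the finiteness nor the value of $\kappa(T)$ has been investigated.

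We give a necessary and sufficient condition for a monetary risk measure on bounded positions to have $\kappa(T)<\infty$ (Theorem 4.1). It implies that the loss function $\ell$ is continuous, and is either quasisymmetric in the sense of Beurling and Ahlfors (1956) or of exponential growth. For convex risk measures there is a gap (Theorem 5.1): $\ell$ must be bi-Lipschitz, or $\ell'/\ell$ must be bounded away from $0$ and $\infty$ near $+\infty$. In particular, the convex losses $z+(z^+)^p$ with $p>1$ all give $\kappa=\infty$. In the bi-Lipschitz convex case

$$\kappa(T)=\sqrt{\ell'(+\infty)/\ell'(-\infty)},$$

and this leads to an extremal characterization of expectiles that does not assume positive homogeneity. In the exponential case we do not compute $\kappa$ in general, but we give a sharp bound in terms of the Arrow–Pratt coefficient, when the latter is bounded away from $0$ and $\infty$.

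There is also a conflict with robustness (see Cont et al., 2010; Krätschmer et al., 2014). A weakly continuous monetary risk measure has $\kappa=\infty$. For $0<p\le 1$, among the monetary risk measures that are continuous under weak convergence together with convergence of the $p$-th absolute moment, the smallest $\kappa$ is attained by the minimizer of $\mathbb E|Y-x|^{1+p}$. This value is asymptotic to $2/(p\log(1/p))$ as $p\to0$.

Section 2 contains the definitions and two representation lemmas. In Section 3 we reduce the choice of the score to a one-parameter family. Sections 4 and 5 treat the monetary and the convex case, and Section 6 is devoted to robustness.

## 2 Notations and basic definitions

Let $\mathcal M_{1,c}$ be the set of probability measures on $\mathbb R$ with compact support. Distributions describe losses, and we write $T(Y)$ for the value of $T$ at the law of a bounded random variable $Y$ on an atomless space. A functional $T:\mathcal M_{1,c}\to\mathbb R$ is *monetary* if it is increasing in the usual stochastic order, $T(Y+m)=T(Y)+m$ and $T(\delta_0)=0$. It is *convex* if in addition $Y\mapsto T(Y)$ is convex. Monotonicity is always meant in the weak sense, and $\int_a^b=-\int_b^a$.

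We use the class of scores of Bellini and Bignozzi (2015).

**Definition 2.1.** A *scoring function* is a map $S:\mathbb R^2\to[0,\infty)$, measurable in $y$, that vanishes exactly on the diagonal and is continuous in $x$, decreasing for $x<y$ and increasing for $x>y$. It *elicits* $T$ if, for each $F\in\mathcal M_{1,c}$, the function $g_F$ is finite and has $T(F)$ as its unique minimizer.

We need the following facts (Bellini and Bignozzi, 2015, Lemma 2.1 and Proposition 3.1 in the version of October 2014). If $S$ elicits $T$, then:

- $T(\delta_y)=y$, and $\lambda\mapsto T(\lambda F+(1-\lambda)G)$ is continuous on $[0,1]$;
- the sets $\{T>0\}$ and $\{T\le0\}$ are closed under mixtures;
- $g_F$ is decreasing on $(-\infty,T(F)]$ and increasing on $[T(F),\infty)$.

**Definition 2.2.** Let $K\ge1$. A score eliciting $T$ is *$K$-accuracy rewarding* if (1.1) holds for all $F\in\mathcal M_{1,c}$ and $x_1,x_2\in\mathbb R$. The *accuracy constant* $\kappa(T)\in[1,\infty]$ is the infimum of the $K$ for which such a score exists, with $\inf\emptyset=\infty$.

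By the third fact above, (1.1) is equivalent to

$$g_F(T(F)-u)\le g_F(T(F)+Ku)\qquad\text{for all } u\in\mathbb R. \tag{2.1}$$

**Definition 2.3.** An increasing function $\ell:\mathbb R\to\mathbb R$ is a *loss function* of a monetary $T$ if, for each $F\in\mathcal M_{1,c}$, the integral $\int\ell(y-x)\,\mathrm dF(y)$ is strictly positive for $x<T(F)$ and strictly negative for $x>T(F)$.

In this case $T$ is the shortfall risk measure generated by $\ell$, and $z\ell(z)>0$ for $z\neq0$. Moreover $\int\ell\,\mathrm dF=0$ implies $T(F)=0$, and the converse holds if $\ell$ is continuous. Every continuous, strictly increasing $\ell$ with $\ell(0)=0$ is the loss function of a monetary functional.

The next two lemmas are versions of Weber's theorem and of Osband's principle (Weber, 2006; Osband, 1985; see also Steinwart et al., 2014, and Ehm et al., 2016). We include proofs because we assume neither differentiability of $S$ nor continuity in $y$.

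**Lemma 2.1.** *An elicitable monetary functional has a loss function.*

*Proof.* Extend $T$ by normalization to the nonzero, finitely supported positive measures. The sets $C_+=\{T>0\}$ and $C_-=\{T\le0\}$ are disjoint convex cones, so $0\notin C_+-C_-$. For each finitely supported signed measure $\nu$ and small $\varepsilon>0$, mixture continuity gives

$$(\delta_1+\varepsilon\nu^+)-(\delta_{-1}+\varepsilon\nu^-)\in C_+-C_-.$$

Hence $C_+-C_-$ has an internal point. By the basic separation theorem (Aliprantis and Border, 2006, Chapter 5), there is a nonzero linear functional $\nu\mapsto\int\ell\,\mathrm d\nu$ that is nonnegative on $C_+$ and nonpositive on $C_-$.

Suppose that $T(F)>0$ and $\int\ell\,\mathrm dF=0$, with $F$ finitely supported. For each $y$ and small $\varepsilon$ we have $F+\varepsilon\delta_y\in C_+$ and $\delta_{-1}+\varepsilon\delta_y\in C_-$. The first inclusion gives $\ell\ge0$, and then the second gives $\ell=0$, a contradiction. So $T(F)>0$ implies $\int\ell\,\mathrm dF>0$. In the same way, $T(F)<0$ implies $\int\ell\,\mathrm dF<0$.

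If $y<y'$ and $\ell(y)>\ell(y')$, we can choose $z$ and $r>0$ with $\ell(y)+r\ell(z)>0>\ell(y')+r\ell(z)$. Then $T(\delta_y+r\delta_z)>0\ge T(\delta_{y'}+r\delta_z)$, against monotonicity. So $\ell$ is increasing.

Finally, rounding $Y$ down or up to the grid $\varepsilon\mathbb Z$ changes $T$ by at most $\varepsilon$. This extends the two implications to $\mathcal M_{1,c}$, and translation invariance completes the proof. □

**Lemma 2.2.** *Let $T$ be monetary with loss function $\ell$, and let $S$ elicit $T$. There is an atomless positive Radon measure $H$ on $\mathbb R$, charging every nonempty open interval, such that*

$$S(x,y)=\int_x^y\ell(y-t)\,H(\mathrm dt).$$

*Proof.* Let $\sigma_y$ be the atomless Stieltjes measure of $S(\cdot,y)$. Then $H_y(\mathrm dt):=-\sigma_y(\mathrm dt)/\ell(y-t)$ is a positive Radon measure on $\mathbb R\setminus\{y\}$.

Fix $y<y'$. The function $R(t):=-\ell(y-t)/\ell(y'-t)$ is positive and increasing on $(y,y')$, and $T(F)=t$ for $F$ proportional to $\delta_y+R(t)\delta_{y'}$. The monotonicity of $g_F$ on either side of $T(F)$ therefore gives

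$$R(s)\,|\sigma_{y'}|\le\sigma_y\le R(t)\,|\sigma_{y'}|\quad\text{on each }[s,t]\subset(y,y').$$

Since $R$ has countably many discontinuities and $\sigma_{y'}$ is atomless, $\sigma_y=R\,|\sigma_{y'}|$ on $(y,y')$. That is, $H_y=H_{y'}$ there.

Two points on the same side of an interval can both be compared with a third point on the other side. Hence the measures $H_y$ agree on their common domains and define a single $H$. The formula follows from $S(y,y)=0$, and $H$ charges every open interval because $S>0$ off the diagonal. □

## 3 Optimal scoring functions

Let $T$ be monetary with loss function $\ell$. For $c\in\mathbb R$, the function

$$S_c(x,y):=\int_x^y e^{ct}\ell(y-t)\,\mathrm dt$$

is a scoring function, and it elicits $T$ by Definition 2.3. For $F$ with $T(F)=0$ we put

$$L_F(v):=\int\ell(y+v)\,\mathrm dF(y),\qquad G_F(u):=\int_0^ue^{-cv}L_F(v)\,\mathrm dv .$$

The function $L_F$ is increasing and has the sign of $v$ for $v\ne0$. If $F$ is translated by $m$, the expected score of $m-u$ exceeds that of $m$ by $e^{cm}G_F(u)$. Thus $S_c$ is $K$-accuracy rewarding if and only if

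$$G_F(u)\le G_F(-Ku)\qquad\text{for all }u\in\mathbb R\text{ and all }F\text{ with }T(F)=0. \tag{3.1}$$

We show that nothing is gained by considering other scores. The argument averages over translations, in the spirit of the Hunt–Stein theorem.

**Lemma 3.1.** *Let $f:\mathbb R\to[0,\infty)$ be continuous, and assume that*

$$c:=\inf\Big\{s:\int_0^\infty e^{-st}f(t)\,\mathrm dt<\infty\Big\}$$

*is finite. If $q$ is a finite signed measure with compact support and $\int f(m+t)\,q(\mathrm dt)\ge0$ for all $m$, then $\int e^{ct}q(\mathrm dt)\ge0$.*

*Proof.* Let $q$ be supported in $[-D,D]$, with $D>0$. Fix $\varepsilon>0$, and put $s=c-\varepsilon$ and $P(R)=\int_0^Re^{-sm}f(m)\,\mathrm dm$. As $R\to\infty$ we have $P(R)\to\infty$ and $P(R)=O(e^{2\varepsilon R})$. Hence there are $R_n\to\infty$ with

$$P(R_n+D)\le e^{6\varepsilon D}P(R_n-D),$$

since otherwise $P$ would grow at least like $e^{3\varepsilon R}$. Multiplying the hypothesis by $e^{-sm}$ and integrating over $[0,R_n]$ gives

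$$\int e^{st}\big(P(R_n+t)-P(t)\big)\,q(\mathrm dt)\ge0 .$$

Dividing by $P(R_n-D)$ and letting $n\to\infty$, we obtain

$$\int e^{st}q(\mathrm dt)\ge-(e^{6\varepsilon D}-1)\int e^{st}|q|(\mathrm dt).$$

Now let $\varepsilon\to0$. □

**Theorem 3.1.** *Let $T$ be monetary with loss function $\ell$. If some score is $K$-accuracy rewarding for $T$, then so is $S_c$ for some $c\in\mathbb R$.*

*Proof.* Let $H$ be as in Lemma 2.2. Applying (2.1) to the translates of a distribution with $T(F)=0$ gives

$$-\int_{-u}^{Ku}L_F(-t)\,H(m+\mathrm dt)\ge0\qquad\text{for all }m,u\in\mathbb R. \tag{3.2}$$

Taking $F=\delta_0$ and $u=\pm2$, we find a constant $C$ with

$$H[m+1,m+2]\le C\,H[m-2K,m],\qquad H[m-2,m-1]\le C\,H[m,m+2K].$$

The first inequality shows that $H[0,m]$ grows at most exponentially. The second gives $H[m-2,\infty)\le(1+C)H[m-1,\infty)$, so these positive tails, if finite, decay at most exponentially. Therefore the continuous function $f(t):=H[t,t+1]$ has a finite exponent $c$ in the sense of Lemma 3.1.

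Averaging (3.2) over a unit interval of values of $m$ gives

$$-\int_{-u}^{Ku}L_F(-t)f(m+t)\,\mathrm dt\ge0\qquad\text{for all }m.$$

By Lemma 3.1, $-\int_{-u}^{Ku}L_F(-t)e^{ct}\,\mathrm dt\ge0$. Since $c$ does not depend on $F$ or $u$, this is (3.1). □

## 4 Monetary risk measures

For a loss function $\ell$ and $h\ge0$, we define the least relative increments

$$\omega_+(h):=\inf_{z>0}\frac{\ell(z+h)}{\ell(z)}-1,\qquad \omega_-(h):=\inf_{z<0}\frac{\ell(z-h)}{\ell(z)}-1,\qquad \omega:=\max(\omega_+,\omega_-).$$

These functions are nonnegative and increasing. We have $\omega(0+)=0$, because $\ell$ has continuity points on both half-lines. Since $1+\omega_\pm$ are supermultiplicative, either $\omega\equiv0$, or $\omega(h)\to\infty$ and $|\ell|$ grows at least exponentially on one half-line. We also put

$$B_\ell(z,u):=\int_0^u\big(\ell(z+v)-\ell(z)\big)\,\mathrm dv .$$

**Theorem 4.1.** *A monetary functional $T$ has $\kappa(T)<\infty$ only if it has a loss function. If $\ell$ is any loss function of $T$, then $\kappa(T)<\infty$ if and only if there is $M\ge1$ such that*

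$$|\ell(z+v)-\ell(z)|\le M\Big(|\ell(z)-\ell(z-v)|+\omega(|v|)\,|\ell(z)|\Big) \tag{4.1}$$

*for all $z\in\mathbb R$ and all $v$ with $\omega(|v|)\le1$. In this case $\ell$ is continuous. If moreover $\omega\equiv0$, then $\kappa(T)$ is attained by $S_0$ and is the least $K\ge1$ such that*

$$B_\ell(z,u)\le B_\ell(z,-Ku)\qquad\text{for all }z,u\in\mathbb R. \tag{4.2}$$

*Proof.* The first assertion is Lemma 2.1. The reflection that replaces $T(Y)$ by $-T(-Y)$, $\ell(z)$ by $-\ell(-z)$ and $c$ by $-c$ exchanges $\omega_+$ and $\omega_-$ and preserves all the statements. We use it freely.

*Necessity.* By Theorem 3.1 we may assume (3.1) for some $c$ and $K$. For $z\ne0$ let

$$D_z(v):=\frac{\ell(z+v)-\ell(z)}{|\ell(z)|}.$$

If $zz'<0$, the distribution $F$ proportional to $\delta_z/|\ell(z)|+\delta_{z'}/|\ell(z')|$ has $T(F)=0$, and $L_F$ is proportional to $D_z+D_{z'}$. Hence

$$\int_{-Ku}^{u}e^{-cv}\big(D_z(v)+D_{z'}(v)\big)\,\mathrm dv\le0\qquad\text{for all }u\in\mathbb R. \tag{4.3}$$

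*Step 1: if $\omega\equiv0$, then $c=0$.* For each $n$ there is $a>0$ with $\ell(a+2n)\le(1+1/n)\ell(a)$, so $|D_{a+n}|\le1/n$ on $[-n,n]$. The same construction works on the negative half-line. We can thus remove $D_{z'}$ from (4.3):

$$\int_{-Ku}^{u}e^{-cv}\big(\ell(z+v)-\ell(z)\big)\,\mathrm dv\le0\qquad\text{for all }z\ne0,\ u\in\mathbb R. \tag{4.4}$$

Suppose that $c>0$, and take $u=-k/K$ for an integer $k\ge2K$. On the negative side of the integral, keep only $v\in[u,u+1]$. This gives

$$e^{c(k/K-1)}\big(\ell(z)-\ell(z-1)\big)\le\frac1c\big(\ell(z+k)-\ell(z)\big).$$

Fix $a>0$ and sum over the positive terms of the sequence $z=a,a-1,a-2,\dots$. Both sides telescope, and we obtain

$$c\,e^{c(k/K-1)}\ell(a)\le k\,\ell(a+k).$$

For large $k$ this contradicts $\omega_+(k)=0$. By reflection $c<0$ is also impossible. So $c=0$, and (4.4) is (4.2) for $z\ne0$.

*Step 2: continuity.* Let $|v|\le R$. Since $L_F$ is increasing and changes sign at $0$,

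$$|v|e^{-2|c|R}|L_F(v)|\le G_F(2v)\le G_F(-2Kv)\le2K|v|e^{2K|c|R}|L_F(-2Kv)| .$$

For the two-point distributions above, with $C=2Ke^{4K|c|R}$, this yields

$$|D_z(v)|\le C\big(|D_z(-2Kv)|+|D_{z'}(-2Kv)|\big).$$

On either half-line, $\inf_{z'}|D_{z'}(\pm h)|\le\omega(h)$. Indeed, for $z'>0$ we have $\inf D_{z'}(h)=\omega_+(h)$ and $|D_{z'+h}(-h)|\le D_{z'}(h)$, and the other half-line is symmetric. Hence, for $z\ne0$ and $|v|\le R$,

$$|\ell(z+v)-\ell(z)|\le C\Big(|\ell(z)-\ell(z-2Kv)|+\omega(2K|v|)\,|\ell(z)|\Big). \tag{4.5}$$

Taking $z=z_0-\varepsilon$, $v=2\varepsilon$ and $\varepsilon\downarrow0$ shows that $\ell(z_0+)=\ell(z_0-)$ for every $z_0$. So $\ell$ is continuous, and (4.5) holds also at $z=0$. The same applies to (4.2) when $\omega\equiv0$.

Conversely, if $\ell$ is continuous, $c=0$ and $T(F)=0$, then $G_F(u)=\int B_\ell(y,u)\,\mathrm dF(y)$. Thus (4.2) implies (3.1) for $S_0$. Together with Step 1, this proves the last assertion of the theorem.

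*Step 3: proof of (4.1).* Enlarge $K$ so that $n=2K$ is an integer. A single constant $C$ works in (4.5) for all $v$ with $\omega(|v|)\le1$: either these $v$ form a bounded set, or $\omega\equiv0$ and $c=0$.

Let $h>0$ with $\omega(h)\le1$, and set $z_j=z+jh/n$ and $a_j=\ell(z_j)-\ell(z-h)$. We have $\ell(z_j)-\ell(z_j-h)\le a_j$ and $|\ell(z_j)|\le|\ell(z)|+a_j$. So (4.5) at $z_j$, with $v=h/n$, gives

$$a_{j+1}-a_j\le2Ca_j+C\omega(h)|\ell(z)| .$$

It follows that

$$\ell(z+h)-\ell(z)\le a_n\le(1+2C)^n\big(a_0+\omega(h)|\ell(z)|\big).$$

This is (4.1) for $v=h$, and reflection gives it for $v=-h$.

*Sufficiency.* Assume (4.1). As in Step 2, $\ell$ is continuous. Let $T(F)=0$, so that

$$L_F(v)=\int\big(\ell(y+v)-\ell(y)\big)\,\mathrm dF(y),\qquad\int\ell^+\,\mathrm dF=\int\ell^-\,\mathrm dF .$$

In the first formula the integrand has constant sign. All the constants below are independent of $F$.

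*Step 4: a two-sided bound for $L_F$.* Let $\omega(h)\le1$ and, by reflection, $\omega(h)=\omega_+(h)$. For $y>0$,

$$\ell(y+h)-\ell(y)\ge\omega(h)\ell(y),\qquad\ell(y)-\ell(y-h)\ge\frac{\omega(h)}{1+\omega(h)}\,\ell(y).$$

The second inequality is trivial if $y\le h$. Hence $|L_F(\pm h)|\ge\frac14\omega(h)\int|\ell|\,\mathrm dF$, and integrating (4.1) gives

$$|L_F(v)|\le5M|L_F(-v)|\qquad\text{whenever }\omega(|v|)\le1. \tag{4.6}$$

If $\omega\equiv0$, take $c=0$. Then $G_F$ is convex with $G_F(0)=0$, so $G_F(u)\le5M\,G_F(-u)\le G_F(-5Mu)$, and we are done.

*Step 5: large errors when $\omega\not\equiv0$.* By reflection, assume that $\omega_+(h)\ge1$ for some $h$. Fix $r>0$ with $\omega(r)\le1$. From (4.1), $|\ell(z+r\operatorname{sgn}z)|\le(1+2M)|\ell(z)|$ for $|z|\ge r$. Hence, for some $A$,

$$1+|\ell(z+v)|\le Ae^{A|v|}\big(1+|\ell(z)|\big)\qquad\text{for all }z,v. \tag{4.7}$$

With $N_F:=\int(1+|\ell|)\,\mathrm dF$, this gives $|L_F(v)|\le Ae^{A|v|}N_F$.

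For the lower bounds, choose $\eta\in(0,1)$ with $\ell(-\eta)=\ell(-1)/2$, and put

$$P_F:=\int_{[-\eta,\infty)}(1+\ell^+)\,\mathrm dF.$$

We have $\int\ell^-\,\mathrm dF\le P_F$, so the mass of $F$ below $-\eta$ is at most $P_F/|\ell(-\eta)|$. Thus $N_F$ is at most a constant times $P_F$. For $y\ge-\eta$ and integers $n\ge1$,

$$\ell(y+2+nh)-\ell(y)\ge(2^n-1)\max\{\ell(1),\ell^+(y)\}.$$

Moreover, $\ell(y)-\ell(y-h-1)$ is at least $|\ell(-1)|/2$ if $-\eta\le y\le h$, and at least $\ell(y)/2$ if $y>h$. Integrating over $[-\eta,\infty)$, we find $\delta>0$ with

$$L_F(v)\ge\delta\,2^{v/h}N_F,\qquad-L_F(-v)\ge\delta N_F\qquad\text{for }v\ge h+2 .$$

Take $c=(\log2)/(2h)$. Then $e^{-cv}|L_F(v)|\ge\delta e^{c|v|}N_F$ for $|v|\ge h+2$. So there are $A',\delta'>0$ with

$$G_F(u)\le A'e^{A'|u|}N_F\ \text{ for all }u,\qquad G_F(u)\ge\delta'e^{c|u|}N_F\ \text{ for }|u|\ge h+3 .$$

Consequently, for each $r_0>0$, (3.1) holds for $|u|\ge r_0$ as soon as $K$ is large enough.

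*Step 6: small errors.* Let $K_0=1+5Me^2$ and $r_0=\min\{r,1/(cK_0)\}$. For $|u|\le r_0$, (4.6) gives

$$G_F(u)\le e|u||L_F(u)|\le e^{-1}(K_0-1)|u||L_F(-u)|\le G_F(-K_0u).$$

Together with Step 5, this proves (3.1) for all large $K$. □

When $\omega\equiv0$, condition (4.1) reads

$$|\ell(z+v)-\ell(z)|\le M|\ell(z)-\ell(z-v)|\qquad\text{for all }z,v,$$

which says that $\ell$ is *quasisymmetric*. A quasisymmetric loss satisfies $|\ell(2z)|\le(1+M)|\ell(z)|$, so it grows polynomially and has $\omega\equiv0$. In view of (4.7), we have the following:

**Corollary 4.1.** *Let $T$ be monetary with loss function $\ell$. If $\kappa(T)<\infty$, then exactly one of the following holds:*

*a) $\ell$ is quasisymmetric;*

*b) there are $a,b>0$ with $e^{az}\le\ell(z)-\ell(-z)\le e^{bz}$ for all large $z$.*

*Conversely, a) implies $\kappa(T)<\infty$.*

**Remark 4.1.** Inequality (4.2) says that the sections of the convex function $\int_0^z\ell$ are uniformly balanced about their base points. The link between this property and doubling conditions is known from the theory of the Monge–Ampère equation; see Gutiérrez and Huang (2000), Forzani and Maldonado (2004) and Calogero and Pini (2020).

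**Example 4.1.** Bellini and Bignozzi (2015) observe that the sum of the scores of the mean and of the median elicits a monetary risk measure. Its loss function is $z+\operatorname{sgn}z$, up to the value at $0$. This function is discontinuous, so $\kappa=\infty$.

**Example 4.2.** Let $\ell(z)=a(z^+)^p-b(z^-)^{p'}$, with $a,b,p,p'>0$. Then $\omega\equiv0$. If $p\ne p'$, quasisymmetry fails at $z=0$, so $\kappa=\infty$. If $p=p'$, homogeneity reduces the condition to $|v|=1$. The ratio of the two increments is then continuous and positive, and tends to $1$ as $|z|\to\infty$. Hence $\kappa<\infty$.

## 5 Convex and coherent risk measures

For a convex loss function, let $\ell'$ be the right derivative and put $s_\pm:=\lim_{z\to\pm\infty}\ell(z)/z$. Then $s_+\in(0,\infty]$ and $s_-\in[0,\infty)$.

**Theorem 5.1.** *Let $T$ be a convex monetary functional. If $\kappa(T)<\infty$, then every loss function $\ell$ of $T$ is convex and satisfies one of the following:*

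*a) $0<s_-\le s_+<\infty$;*

*b) $0<\inf_{z\ge1}\ell'(z)/\ell(z)\le\sup_{z\ge1}\ell'(z)/\ell(z)<\infty$.*

*Conversely, if $T$ has a convex loss function satisfying a) or b), then $\kappa(T)<\infty$. In case a),*

$$\kappa(T)=\sqrt{s_+/s_-}.$$

*Proof.* Let $\kappa(T)<\infty$, so that $\ell$ is continuous. Its convexity is standard (see Weber, 2006), and we recall the argument. Given $y,y'$, choose $z$ and $\lambda\in(0,1]$ with

$$\tfrac\lambda2\big(\ell(y)+\ell(y')\big)+(1-\lambda)\ell(z)=0.$$

Let $Y$ take the values $y,y',z$ on events of probabilities $\lambda/2,\lambda/2,1-\lambda$, and let $Y'$ be obtained by exchanging $y$ and $y'$. Then $T(Y)=T(Y')=0$, so $\mathbb E\,\ell((Y+Y')/2)\le0$. This is the midpoint convexity of $\ell$.

Suppose that $\omega\equiv0$. In (4.2), take $z=0$, divide by $u^2$ and let $u\to+\infty$. We get $s_+\le\kappa(T)^2s_-$, and a) follows.

Conversely, under a) we have $\omega\equiv0$ and $s_-|v|\le|L_F(v)|\le s_+|v|$. With $c=0$ and $K^2=s_+/s_-$,

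$$G_F(u)\le\tfrac12s_+u^2=\tfrac12s_-(Ku)^2\le G_F(-Ku).$$

This proves the formula for $\kappa(T)$.

Suppose now that $\kappa(T)<\infty$ and $\omega\not\equiv0$. By convexity $|\ell|$ grows at most linearly at $-\infty$, so $\omega_-\equiv0$ and $\omega_+(h)\ge1$ for some $h$. For $z>h$,

$$\ell'(z)\ge\frac{\ell(z)-\ell(z-h)}{h}\ge\frac{\ell(z)}{2h},$$

while $\ell'(z)\ge\ell(z)/z\ge\ell(z)/h$ for $0<z\le h$. Further, (4.7) gives $\ell'(z)\le\ell(z+1)\le C\ell(z)$ for $z\ge1$. So b) holds.

Finally, assume b). Since $\ell'/\ell\ge1$ on $(0,1]$, there is $a>0$ with $\ell'/\ell\ge a$ on $(0,\infty)$. Hence $\omega(h)\ge ah$, and (4.1) only involves $|v|\le1/a$. For such $v$, the upper bound in b) gives

$$|\ell(z+v)-\ell(z)|\le C|v|\big(1+|\ell(z)|\big).$$

Choose $\eta>0$ with $\ell'(-2\eta)>0$. If $|z|\le\eta$, then $|\ell(z)-\ell(z-v)|\ge\ell'(-2\eta)\min\{|v|,\eta\}$. If $|z|\ge\eta$, then $|\ell(z)|$ is bounded away from $0$ and $\omega(|v|)|\ell(z)|\ge a|v||\ell(z)|$. In both cases the bracket in (4.1) is at least a constant times $|v|(1+|\ell(z)|)$. So (4.1) holds. □

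**Example 5.1.** The expectile $e_\alpha$, with $1/2\le\alpha<1$, has loss function $\alpha z^+-(1-\alpha)z^-$. Therefore

$$\kappa(e_\alpha)=\sqrt{\frac{\alpha}{1-\alpha}},$$

and no consistent score improves on the usual asymmetric squared error. The level $\alpha=0.99855$ matches the 99% VaR for normal losses (see Bellini and Di Bernardino, 2017), and it gives $\kappa\approx26.2$.

**Example 5.2.** The losses $z+(z^+)^p$, with $p>1$, and $z+e^{(z^+)^2}-1$ define elicitable convex risk measures with $\kappa=\infty$. On the other hand, $\max\{e^z-1,-1/2\}$ satisfies b), although it is constant on a half-line.

We call a random variable $Y\ge0$ *heavy-tailed* if $\mathbb Ee^{\varepsilon Y}=\infty$ for every $\varepsilon>0$.

**Corollary 5.1.** *Let $K\ge1$ and $\alpha=K^2/(1+K^2)$. Consider the convex monetary functionals $T$ with $\kappa(T)\le K$ such that $\sup_nT(Y\wedge n)<\infty$ for at least one heavy-tailed $Y$. The expectile $e_\alpha$ is the pointwise largest of them.*

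*Proof.* The expectile belongs to this class, by Example 5.1 and because $e_\alpha(Y\wedge n)$ is bounded for integrable $Y$. Let $T$ belong to the class. In case b) of Theorem 5.1, $\ell$ grows exponentially, so $\mathbb E\,\ell(Y\wedge n-x)\to\infty$ for each $x$ and each heavy-tailed $Y$. Then $T(Y\wedge n)\to\infty$, which is excluded. So a) holds, and

$$\ell(z)\le s_+z^+-s_-z^-\le s_-(K^2z^+-z^-).$$

Thus $\int\ell(y-e_\alpha(F))\,\mathrm dF(y)\le0$, that is, $T(F)\le e_\alpha(F)$. □

In the exponential case, the ratio of the slopes has a counterpart involving the Arrow–Pratt coefficient.

**Proposition 5.1.** *Let $T$ have a loss function $\ell\in C^2$ with $\ell'>0$ and $0<a\le\ell''/\ell'\le b<\infty$. Then $\kappa(T)\le b/a$. Equality holds if $\ell''/\ell'$ takes each of the values $a$ and $b$ on arbitrarily long intervals of $(0,\infty)$.*

*Proof.* Let $K=b/a$ and $c=ab/(a+b)$, so that $b-c=Kc$ and $a-c=c/K$. If $T(F)=0$, then $L_F(0)=0$ and $a\le L_F''/L_F'\le b$. Hence

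$$\frac{e^{av}-1}{a}\le\frac{L_F(v)}{L_F'(0)}\le\frac{e^{bv}-1}{b}\qquad\text{for all }v\in\mathbb R.$$

For $u,\gamma>0$ and $x=(K+1)\gamma u$, the concavity of $1-e^{-x}$ gives

$$I(\gamma):=\int_{-Ku}^u\big(e^{K\gamma v}-e^{-\gamma v}\big)\,\mathrm dv=\frac{e^{K\gamma u}}{\gamma}\Big(\frac{1-e^{-Kx}}{K}-(1-e^{-x})\Big)\le0 .$$

Therefore

$$G_F(u)-G_F(-Ku)\le\frac{L_F'(0)}{b}\,I(c)\le0,\qquad G_F(Ku)-G_F(-u)\ge-\frac{L_F'(0)}{a}\,I(c/K)\ge0,$$

which is (3.1).

For the second part, let (3.1) hold for some $c$ and $K$. Since $\ell$ is bounded below, letting $z'\to-\infty$ in (4.3) gives (4.4) for $z>0$. Take $z$ in the middle of a long interval on which $\ell''/\ell'=\gamma$, where $\gamma\in\{a,b\}$. We find that $G(u)=\int_0^ue^{-cv}(e^{\gamma v}-1)\,\mathrm dv$ satisfies $G(u)\le G(-Ku)$ for all $u$. Comparing exponential growth rates at $\pm\infty$,

$$(\gamma-c)^+\le Kc^+,\qquad c^+\le K(\gamma-c)^+.$$

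Hence $0<c<\gamma$ and $\gamma\le(K+1)c\le K\gamma$. Using both values of $\gamma$, we get $b\le Ka$. □

**Example 5.3.** For the entropic risk measure $\beta^{-1}\log\mathbb Ee^{\beta Y}$, with $\beta>0$, we have $a=b=\beta$. Thus $\kappa=1$, attained by $S_{\beta/2}$.

## 6 Robustness

Let $\psi_p(y)=1+|y|^p$. We say that $F_n\to F$ *$\psi_p$-weakly* if $\int f\,\mathrm dF_n\to\int f\,\mathrm dF$ for every continuous $f$ with $f/\psi_p$ bounded. We measure the tail sensitivity of $T$ by

$$p(T):=\inf\{p>0:\ T\text{ is }\psi_p\text{-weakly continuous on }\mathcal M_{1,c}\}.$$

Its reciprocal is the index of qualitative robustness of Krätschmer et al. (2014), expressed here in terms of continuity. A weakly continuous functional has $p(T)=0$.

For $p>0$, let $T_p(Y)$ be the minimizer of $\mathbb E|Y-x|^{1+p}$. Its loss function is $\ell_p(z)=\operatorname{sgn}(z)|z|^p$. By Example 4.2 and Theorem 4.1, $\kappa_p:=\kappa(T_p)$ is finite and is the least $K\ge 1$ for which $\ell_p$ satisfies (4.2).

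**Theorem 6.1.** *Let $T$ be monetary.*

*a) If $p(T)=0$, then $\kappa(T)=\infty$.*

*b) If $0<p(T)=p<\infty$, then $\kappa(T)\ge\kappa_p$. The bound is attained by $T_p$, which is $\psi_p$-weakly continuous and has $p(T_p)=p$.*

*Proof.* We may assume that $K:=\kappa(T)<\infty$, so that $T$ has a continuous loss function $\ell$. We first show that, for $r>0$, $T$ is $\psi_r$-weakly continuous if and only if $\ell/\psi_r$ is bounded.

If the ratio is bounded and $F_n\to F$ $\psi_r$-weakly, then $\int\ell(y-x)\,\mathrm dF_n(y)\to\int\ell(y-x)\,\mathrm dF(y)$. Taking $x=T(F)\pm\varepsilon$ gives $T(F_n)\to T(F)$.

Otherwise, by reflection, $\ell(z_n)/\psi_r(z_n)\to\infty$ for some $z_n\to+\infty$. Choose $\varepsilon_n$ so that $F_n=(1-\varepsilon_n)\delta_{-1}+\varepsilon_n\delta_{z_n}$ has $\int\ell\,\mathrm dF_n=0$. Then $\varepsilon_n\psi_r(z_n)\to0$, so $F_n\to\delta_{-1}$ $\psi_r$-weakly, while $T(F_n)=0$.

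This proves the assertions about $T_p$. With $N(z):=\ell(z)-\ell(-z)$ and $f(t):=N(e^t)$, it also shows that

$$p:=p(T)=\limsup_{t\to\infty}\frac{\log f(t)}{t}.$$

Since $f$ is positive and increasing, $p$ is the exponent of $f$ in Lemma 3.1.

As $p<\infty$, we have $\omega\equiv0$. So $\ell$ satisfies (4.2), which can be written as

$$(K+1)\,u\,\ell(z)-\int_{z-Ku}^{z+u}\ell(t)\,\mathrm dt\ge0\qquad\text{for all }z,u.$$

This family of inequalities is linear in $\ell$ and invariant under reflection and dilations. It therefore holds for the odd functions $z\mapsto N(e^mz)$. When $z$, $z+u$ and $z-Ku$ are nonzero, this means that

$$(K+1)\,u\operatorname{sgn}(z)\,f(m+\log|z|)-\int_{\log|z-Ku|}^{\log|z+u|}f(m+t)\,e^t\,\mathrm dt\ge0\qquad\text{for all }m.$$

By Lemma 3.1, we can replace $f(m+t)$ by $e^{pt}$.

If $p=0$, the choice $z=-1$, $u=2$ gives $-2\ge0$, a contradiction that proves a). If $p>0$, we obtain (4.2) for $\ell_p$ at these points, and at all points by continuity. Hence $\kappa_p\le K$. □

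**Proposition 6.1.** *The constants $\kappa_p$ have the following properties:*

*a) $\kappa_p=\kappa_{1/p}$ and $\kappa_1=1$;*

*b) $\kappa_p$ is decreasing on $(0,1]$ and increasing on $[1,\infty)$;*

*c) $\kappa_p\sim2p/\log p$ as $p\to\infty$, and $\kappa_p\sim2/(p\log(1/p))$ as $p\to0$.*

*Proof.* a) Let $\ell$ be an increasing homeomorphism of $\mathbb R$, and let $\varphi=B_\ell(z,\cdot)$. The Legendre transform $\varphi^*$ equals $B_{\ell^{-1}}(\ell(z),\cdot)$, since both functions vanish at $0$ and have the same derivative. If $\varphi(u)\le\varphi(-Ku)$ for all $u$, then $\varphi^*(w)\ge\varphi^*(-w/K)$ for all $w$. Thus $\ell$ and $\ell^{-1}$ satisfy (4.2) with the same constants. Apply this to $\ell_p^{-1}=\ell_{1/p}$. The value $\kappa_1=1$ comes from Theorem 5.1.

b) Let $0<p<r<1$. By scaling,

$$\int|z-w|^{p-1}|w|^{r-p-1}\,\mathrm dw=C|z|^{r-1},\qquad 0<C<\infty.$$

Since $B_{\ell_p}(z,u)=\int_0^u(u-v)\,\ell_p'(z+v)\,\mathrm dv$, Tonelli's theorem gives

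$$B_{\ell_r}(z,u)=C'\int B_{\ell_p}(z-w,u)\,|w|^{r-p-1}\,\mathrm dw$$

with $C'>0$. So (4.2) passes from $\ell_p$ to $\ell_r$, and $\kappa_r\le\kappa_p$. The range $p\ge1$ follows from a).

c) By a) it suffices to consider $p\to\infty$. Inequality (4.2) is trivial at $z=0$, and by homogeneity and symmetry the remaining cases reduce to $z=1$. Put

$$\beta(u):=(p+1)B_{\ell_p}(1,u)=|1+u|^{p+1}-1-(p+1)u .$$

For $p\ge1$ and $v>0$, we have $\ell_p(1+v)+\ell_p(1-v)\ge2$ and $(1+v)^p\ell_p(1-v)\le1$. These inequalities say that $-\beta'(-v)\le\beta'(v)\le-(1+v)^p\beta'(-v)$. Hence

$$\beta(-u)\le\beta(u)\le(1+u)^p\beta(-u)\qquad\text{for }u>0 .$$

By the first inequality, we only need to check $\beta(u)\le\beta(-Ku)$ for $u>0$. This holds if $u\ge2/(K-1)$, because then $Ku-1\ge1+u$. It also holds if $(1+u)^p\le K$, because $K\beta(-u)\le\beta(-Ku)$ by convexity. So $\kappa_p\le K$ whenever

$$\Big(1+\frac2{K-1}\Big)^p\le K.$$

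For each $\varepsilon>0$, this is true for $K=(2+\varepsilon)p/\log p$ and $p$ large.

Conversely, $\beta(2/\kappa_p)\le\beta(-2)=2(p+1)$ gives $(1+2/\kappa_p)^{p+1}\le4p+5$. Therefore

$$\frac2{\kappa_p}\le(4p+5)^{1/(p+1)}-1\sim\frac{\log p}{p}.\qquad\square$$

Combining Theorem 6.1 with Proposition 6.1, we obtain the exact cost of being more robust than the mean.

**Corollary 6.1.** *For $0<p\le1$, the minimum of $\kappa(T)$ over all $\psi_p$-weakly continuous monetary functionals is $\kappa_p$, and it is attained by $T_p$.*

For convex risk measures the picture is more rigid. By Theorem 5.1, a convex $T$ with $\kappa(T)<\infty$ has either $p(T)=1$, like the expectiles, or $p(T)=\infty$, like the entropic risk measure.

## References

Aliprantis, C. D. and K. C. Border (2006). *Infinite Dimensional Analysis: A Hitchhiker's Guide* (Third ed.). Springer.

Bellini, F. and V. Bignozzi (2015). On elicitable risk measures. *Quantitative Finance 15*(5), 725–733.

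Bellini, F. and E. Di Bernardino (2017). Risk management with expectiles. *European Journal of Finance 23*(6), 487–506.

Beurling, A. and L. Ahlfors (1956). The boundary correspondence under quasiconformal mappings. *Acta Mathematica 96*, 125–142.

Calogero, A. and R. Pini (2020). The engulfing property from a convex analysis viewpoint. arXiv:2007.08859.

Cont, R., R. Deguest, and G. Scandolo (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance 10*(6), 593–606.

Delbaen, F., F. Bellini, V. Bignozzi, and J. F. Ziegel (2016). Risk measures with the CxLS property. *Finance and Stochastics 20*(2), 433–453.

Ehm, W., T. Gneiting, A. Jordan, and F. Krüger (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B 78*(3), 505–562.

Fissler, T. and J. F. Ziegel (2019). Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics 13*(1), 1166–1211.

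Föllmer, H. and A. Schied (2002). Convex measures of risk and trading constraints. *Finance and Stochastics 6*(4), 429–447.

Forzani, L. and D. Maldonado (2004). Properties of the solutions to the Monge–Ampère equation. *Nonlinear Analysis 57*, 815–829.

Friedman, D. (1983). Effective scoring rules for probabilistic forecasts. *Management Science 29*(4), 447–454.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association 106*(494), 746–762.

Gutiérrez, C. E. and Q. Huang (2000). Geometric properties of the sections of solutions to the Monge–Ampère equation. *Transactions of the American Mathematical Society 352*, 4381–4396.

Krätschmer, V., A. Schied, and H. Zähle (2014). Comparative and qualitative robustness for law-invariant risk measures. *Finance and Stochastics 18*(2), 271–295.

Lambert, N., D. M. Pennock, and Y. Shoham (2008). Eliciting properties of probability distributions. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 129–138.

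Nau, R. F. (1985). Should scoring rules be 'effective'? *Management Science 31*(5), 527–535.

Newey, W. and J. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica 55*(4), 819–847.

Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting.* Ph.D. thesis, University of California, Berkeley.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association 66*(336), 783–801.

Steinwart, I., C. Pasin, R. Williamson, and S. Zhang (2014). Elicitation and identification of properties. *Proceedings of the 27th Conference on Learning Theory*, 482–526.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance 16*(2), 419–441.

Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance 26*(4), 901–918.
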